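# Worst-Case Coverage of Continuous Pooling Rules for Quantile Regression Forests with Growing Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression forests (Meinshausen, 2006) obtain prediction intervals by averaging the distribution functions of many CART trees. It is determined here how badly these intervals can fail, and whether another way of pooling the trees would help. The number of trees, the minimal leaf size $s=o(n)$ and the number *mtry* of candidate variables tend to infinity, and the data distribution may depend on $n$. In the two regimes $\log(\mathit{mtry})/s\to0$ and $\log(\mathit{mtry})/s\to\infty$, all possible limits of the empirical distribution of the ranks that the trees assign to a new response are characterised. In the first regime, a single tree is asymptotically calibrated, yet every continuous pooling rule that respects unanimous trees can undercover. The worst-case miscoverage of a quantile regression forest at nominal level $\alpha$ tends to $\min(1,2\alpha)$. In the second regime, the worst case of every such rule is multiplied by $e$, up to the cap of one, and in-bag weights can give coverage zero. Averaging quantiles can give coverage zero in both regimes.

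**Keywords:** quantile regression, random forests, prediction intervals, lower bounds

## 1. Introduction

Let $Y$ be a real response with a continuous distribution and $X\in\mathbb R^p$ a vector of predictors. In a quantile regression forest, each tree supplies the empirical distribution of the responses in the leaf of $x$, and these distributions are averaged. The quantiles of the average give the prediction interval

$$I(x)=[\hat Q_{\alpha/2}(x),\hat Q_{1-\alpha/2}(x)],\qquad 0<\alpha<1. \tag{1}$$

Its *miscoverage* is $P\{Y\notin I(X)\}$, taken over the data, the trees and the new observation.

**Beyond Consistency** Meinshausen (2006) supports (1) by a consistency theorem for a fixed Lipschitz model, and by good coverage on benchmark data. He remarks that the theorem cannot tell one tree from many. Later results also rely on localisation. Elie-Dit-Cosaque and Maume-Deschamps (2022) prove consistency, with Meinshausen's weights and with in-bag weights, for large leaves on which the conditional distribution becomes constant. Craig et al. (2026) obtain asymptotic conditional coverage for honest forests in Lipschitz models.

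Coverage for arbitrary distributions is usually secured by an added conformal step (Romano et al., 2019; Gupta et al., 2022). The question here is how far the guarantee for the forest itself can be pushed when the assumptions on the distribution are removed.

**Pooling the Trees** The rank of a new response in its leaf behaves like a p-value. For a single tree and held-out data, this is the basis of the guarantee of Cabezas et al. (2024). An average of p-values is valid up to a factor of two (Rüschendorf, 1982; Meng, 1994), and Vovk and Wang (2020) give the factors for other means. These factors are sharp under arbitrary dependence.

The ranks in a forest do not look arbitrarily dependent. They all increase with the same response, and the trees are grown greedily from the same data. Moreover, averages of calibrated distribution functions are overdispersed (Gneiting and Ranjan, 2013), which suggests that (1) is conservative. The related factor of two for the jackknife+ was shown to be sharp with a regression algorithm built for that purpose (Barber et al., 2021). Here the algorithm is that of Breiman (2001), and only the distribution may be chosen.

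**Results** Suppose that the number of trees, the minimal leaf size $s=o(n)$ and *mtry* tend to infinity. In either regime below, Theorem 1 shows that the trees can disagree about the rank in every way compatible with one constraint on a single tree. This yields the following limits for the worst-case miscoverage, each capped at one.

| | $\log(\mathit{mtry})/s\to0$ | $\log(\mathit{mtry})/s\to\infty$ |
|---|---|---|
| One of the trees | $\alpha$ | $e\alpha$ |
| Quantile regression forest | $2\alpha$ | $2e\alpha$ |
| Continuous pooling rule $A$ | $\beta_A(\alpha)>\alpha$ | $e\beta_A(\alpha)$ |
| Average of tree quantiles | $1$ | $1$ |

Pooling rules and $\beta_A$ are defined in Section 3. The third row is a lower bound for every $\alpha$ and is exact for all but countably many. A nominal 95% forest interval thus has limiting worst-case coverage of 90% in the first regime and about 72.8% in the second.

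The contribution is the construction behind the lower bounds. The matching upper bounds use familiar arguments. Sections 2 and 3 set up the notation, Section 4 proves the characterisation, and Section 5 draws the consequences for intervals and gives an example with one predictor.

## 2. Random Forests

The data are $n$ independent copies $(X_i,Y_i)$ of the new observation $(X,Y)$. Given the data, $k$ trees are grown independently, each from $n$ draws with replacement. For a given tree, let $W_i$ be the number of times observation $i$ is drawn. The observation is *in-bag* if $W_i\ge1$. The *weight* of a set of observations is the sum of its $W_i$.

**The Algorithm** Each node is treated as follows.

a) Draw a fresh, uniformly random set of *mtry* candidate variables.

b) A split sends the points with $x^{(j)}\le z$ to the left child and the others to the right. It is *admissible* if $j$ is a candidate and both children have weight at least $s$.

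c) Use an admissible split that most reduces the $W$-weighted sum of squares. If there is no admissible split, the node is a leaf.

Ties, and the position of $z$ between neighbouring in-bag values, may be settled by any rule that uses only the bootstrap observations in the node and fresh randomness. A tree has at most $n/s$ leaves, and a node of weight below $2s$ is a leaf.

**Some Notation** Let $\hat F_t(y|x)$ be the proportion of responses at most $y$ among all original observations in the leaf of $x$ in tree $t$. These are Meinshausen's weights, and they are used unless stated otherwise. With *in-bag weights*, observation $i$ is counted $W_i$ times instead. The uniform distribution on $[0,1]$ is written $\mathcal U$, and $\nu f=\int f\,d\nu$.

## 3. Pooling Rules and Rank Profiles

Tree $t$ gives the new observation the rank $V_t=\hat F_t(Y|X)$. The *rank profile* is the random probability measure

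$$\hat\mu_n=k^{-1}\sum_{t=1}^k\delta_{V_t}.$$

Its mean $E\hat\mu_n$ is the law of $V_1$. The probability measures on $[0,1]$ carry the weak topology, in which they form a compact space.

A *continuous pooling rule* is a continuous map $A$ from this space to $[0,1]$ that is nondecreasing in stochastic order and satisfies $A(\delta_u)=u$. It defines the distribution function

$$\hat F_A(y|x)=A\Big(k^{-1}\sum_{t=1}^k\delta_{\hat F_t(y|x)}\Big),$$

and hence an interval $I_A$ as in (1), with $\hat Q_u(x)=\inf\{y:\hat F_A(y|x)\ge u\}$. The mean gives quantile regression forests. Trimmed means and power means with positive exponent are other examples. As responses have no ties, almost surely

$$Y\notin I_A(X)\iff A(\hat\mu_n)<\alpha/2\ \text{ or }\ A(\hat\mu_n)\ge1-\alpha/2. \tag{2}$$

Let $\mathcal M_n(A,\alpha)$ be the supremum of the miscoverage over all distributions with continuous response. Define

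$$D_\alpha=\{\nu:A(\nu)\notin[\alpha/2,1-\alpha/2]\},\qquad \beta_A(\alpha)=\sup\{P(\mu\in D_\alpha):E\mu=\mathcal U\},$$

where $\mu$ ranges over random probability measures. This is the analogue, for infinitely many p-values, of the worst case under arbitrary dependence in Vovk and Wang (2020).

## 4. Attainable Rank Profiles

**Assumptions** The parameters $k$, $s$, $p$ and *mtry* are given sequences in $n$.

**Assumption 1** *As $n\to\infty$, $k\to\infty$, $s\to\infty$, $s=o(n)$ and $p\ge\mathit{mtry}\to\infty$.*

The conditions on $s$ parallel Assumption 2 of Meinshausen (2006). All of the divergences may be arbitrarily slow.

**Assumption 2** *One of the following holds.*

*(a) $\log(\mathit{mtry})/s\to0$, with Meinshausen's weights.*

*(b) $\log(\mathit{mtry})/s\to\infty$, with Meinshausen's weights.*

*(c) $\log(\mathit{mtry})/s\to\infty$, with in-bag weights.*

Since $s$ may grow slowly, cases (b) and (c) include settings with far fewer variables than observations.

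**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\mu$ be a random probability measure on $[0,1]$. There is a sequence of distributions with continuous response under which $\hat\mu_n\to\mu$ in distribution*

- *in case (a), if and only if $E\mu=\mathcal U$;*
- *in case (b), if and only if $E\mu\le e\,\mathcal U$ as measures;*
- *in case (c), always.*

The construction has two parts. First, an observation is given a range of possible cells, and its rank in a cell is set by its displacement. Second, a small fraction of observations, called guides, have very large responses and make CART cut out these cells one after another.

**Proof** Necessity follows from Lemma 2. For sufficiency, fix an integer $m\ge10$, put $N=m^3$, and write $[v]=\max(1,\lceil mv\rceil)$. Define the probability measure $\omega=(e\,\mathcal U-E\mu)/(e-1)$ in case (b), and $\omega=\mathcal U$ in case (c).

*Types.* Each observation has a latent type $\xi$ with the following independent components:

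- a copy of $\mu$, again denoted by $\mu$;
- a *home* $\tau$, uniform on $\{1,\dots,N\}$;
- a variable $U\sim\mathcal U$;
- an integer $K'$, equal to $0$ in case (a) and to $[V']$ with $V'\sim\omega$ otherwise;
- a mark that makes the observation a *guide* with probability $1/m$.

With residues taken in $\{0,\dots,m^2-1\}$, its score is

$$R=\begin{cases}m^2+N-\tau+U&\text{for a guide},\\ \{(\tau+K')\bmod m^2\}+U&\text{otherwise.}\end{cases}$$

*Cells.* Given $\xi$, a random cell $C\in\{1,\dots,N\}$ is generated as follows. Draw $V\sim\mu$ and put $K=[V]$. In case (a), let $C^\circ$ be the cell congruent to $\tau-K$ modulo $N$. In cases (b) and (c), let $C^\circ=\tau+K'-K-m^2$ if this is positive, and $C^\circ=\tau$ otherwise.

For a guide, $C=\tau$. For any other observation, $C=C^\circ$ with probability $1-1/m$. With the remaining probability, $C$ is *reset*: it is uniform on all cells in case (a), and equals $\tau$ in cases (b) and (c).

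In case (a), $C$ is marginally uniform. In the other cases, $C\le\tau$ and $P(C=\tau|\xi)\ge1/m$.

*Responses.* Let $H=\lfloor2n/(3Ns)\rfloor$, which tends to infinity. Each observation gets an independent *block* label $g$, uniform on $\{1,\dots,H\}$, and the response

$$Y=\exp\{\lambda_n(R+N(H-g)1_{\rm guide})\}.$$

Guides exceed all other observations, and their responses decrease in the lexicographic order of $(g,\tau)$. Within a block, $Y$ is increasing in $R$.

The variable $(\log Y)/\lambda_n$ has a continuous law that does not depend on $\lambda_n$. Choose $\lambda_n$ so large that, with probability at least $1-1/n$,

$$\text{any two of the $n+1$ responses differ by a factor exceeding }\max(k,\Lambda_n), \tag{3}$$

where $\Lambda_n$ is the constant of Lemma 4.

*Predictors in case (a).* Let $C_1,\dots,C_M$ be independent copies of $C$ given $\xi$, where $M=M(m)$ is chosen in Lemma 5. Put $X^{(j)}=Ng+C_i$ for $j\equiv i\pmod M$.

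*Predictors in cases (b) and (c).* Give variable $j$ the *class* $c\in\{1,\dots,N\}$ with $c\equiv j\pmod N$. Put $X^{(j)}=2g-B_j$, where the $B_j\in\{0,1\}$ are independent given $\xi$ and

$$P(B_j=1|\xi)=\begin{cases}P(C=c\,|\,C\ge c,\xi)&c<\tau,\\1&c\ge\tau.\end{cases} \tag{4}$$

The first probability is at most $1-1/m$, and it is zero for guides. If $j_1,\dots,j_N$ have classes $1,\dots,N$, then the first $c$ with $B_{j_c}=1$ has the law of $C$ given $\xi$.

*Convergence.* Let $G_c$ be the distribution function proportional, as a function of $r$, to

$$\begin{array}{ll}P(R\le r,C=c)&\text{in case (a)},\\ e^{-1}P(R\le r,C=c)+(1-e^{-1})P(R\le r,\tau=c)&\text{in case (b)},\\ P(R\le r,\tau=c)&\text{in case (c)}.\end{array} \tag{5}$$

Let $f:[0,1]\to[0,1]$ be 1-Lipschitz and put $\varphi=E\{f(G_C(R))|\xi\}$, where $\xi$ is the type of the new observation. Lemma 3 gives $E|\varphi-\mu f|\le10/m$. Exchangeability of the trees and Lemma 5 give, uniformly in $f$,

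$$E(\hat\mu_nf-\varphi)^2\le k^{-1}+\big|E\{(f(V_1)-\varphi)(f(V_2)-\varphi)\}\big|\le m^{-1}+o(1).$$

Hence $\limsup_n\sup_fE|\hat\mu_nf-\mu f|\le m^{-1/2}+10/m$. Letting $m=m_n\to\infty$ slowly enough makes this supremum tend to zero, which implies $\hat\mu_n\to\mu$ in distribution. It remains to prove the four lemmas. ■

The first lemma uses the exchangeability argument of conformal prediction and a count of partitions in the manner of Lugosi and Nobel (1996); see also Wager and Walther (2015). The out-of-bag part of a leaf is exploited for mean estimation by Bettinger and Portier (2026).

**Lemma 2** *Let $s\to\infty$ and $s\le n$, use Meinshausen's weights, and take any sequence of distributions with continuous response. Every subsequential limit $\nu$ of the law of $V_1$ satisfies $\nu\le e\,\mathcal U$. If $\log(\mathit{mtry})=o(s)$, then $\nu=\mathcal U$.*

**Proof** Condition on the first tree and its bootstrap sample. The $n_0$ out-of-bag observations and the new observation are exchangeable. If a leaf holds $q$ of all $n+1$ points, at most $(v-u)(q-1)+1$ of them have a rank in $[u,v]$ relative to the other points of that leaf. Summing over leaves bounds the conditional probability of $V_1\in[u,v]$ by

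$$n(v-u+1/s)/(n_0+1).$$

As $n_0/n\to_p1/e$, the first claim follows.

For the second claim, draw the candidate sets in advance for all nodes of the infinite binary tree, and condition on them. The set $\{(x,y):\hat F_1(y|x)\le u\}$ has empirical measure between $u-1/s$ and $u$. It belongs to the class of sets formed by taking a tree with at most $L=\lfloor n/s\rfloor$ leaves that uses these candidates, and a lower half-line in $y$ over each leaf.

The trace of such a set on $n$ points is determined by the shape of the tree, its split variables, and the numbers of points inside and outside the set in each leaf. The number of traces is therefore at most

$$S_n=(4\,\mathit{mtry})^L\binom{n+2L}{2L}=e^{o(n)}.$$

By the Vapnik–Chervonenkis inequality, empirical and true measure differ by more than $\eta$ somewhere on the class with probability at most $8S_ne^{-n\eta^2/32}$ (Devroye et al., 1996, Theorem 12.5). Thus $P(V_1\le u)\to u$. ■

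**Lemma 3** *In the construction above, $E|G_C(R)-V|\le10/m$.*

**Proof** Write $\bar c=c\bmod m^2$. Call $c$ *interior* if $2m^2\le c\le N-2m^2$ and $\bar c<m^2-m$. At most a fraction $5/m$ of the cells are not interior.

Let $c$ be interior. For each value of $(K,K')$, exactly one home gives $C^\circ=c$. The event $C^\circ=c$ therefore has probability $1/N$ and is independent of $(V,K',U)$. On this event, a non-guide has score $\bar c+K+U$. On the event $\tau=c$, in cases (b) and (c), a non-guide has score $\bar c+K'+U$.

The relevant law of the displacement is that of $K$ in case (a), and that of $K'$ in case (c). In case (b) it is their mixture with weights $e^{-1}$ and $1-e^{-1}$. By the condition on $E\mu$ and the choice of $\omega$, it is uniform on $\{1,\dots,m\}$ in every case. Guides and resets account for at most a fraction $2/m$ of the mass in (5). So $G_c$ is within $2/m$ of the uniform distribution function on $[\bar c+1,\bar c+m+1]$.

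With probability at least $1-7/m$, the observation is not a guide, there is no reset, and $C^\circ$ is interior. Then $G_C(R)$ is within $2/m$ of $(K-1+U)/m$, and hence within $3/m$ of $V$. ■

The next lemma is an extreme form of the end-cut preference of CART (Breiman et al., 1984), which Cattaneo et al. (2022) use for pointwise lower bounds. The *top* of a node is its in-bag observation with the largest response.

**Lemma 4** *For every $n$ there is a $\Lambda_n$ with the following property. If the responses are positive and any two differ by a factor exceeding $\Lambda_n$, then each chosen split minimises, over the admissible splits, the weight of the child containing the top.*

**Proof** Let the node have weight $w$ and weighted response sum $S$. Let $a$ and $S'$ be the same quantities for the child containing the top. The reduction in the sum of squares is

$$\frac{w(S'-aS/w)^2}{a(w-a)}.$$

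If $T$ is the weighted response of the top, then $S/T$ and $S'/T$ lie in $[1,1+n/\Lambda_n]$. For fixed $n$, the reduction divided by $T^2$ therefore converges uniformly to $1/a-1/w$ as $\Lambda_n\to\infty$. Distinct values of $1/a$ differ by at least $n^{-2}$. ■

**Lemma 5** *Under Assumptions 1 and 2, fix $m$ in the construction above, and in case (a) let $M$ be a large enough constant. Let $\mathcal F$ be generated by the data, the first two trees and the block label of the new observation. There are an event $\mathcal E\in\mathcal F$ with $\liminf_nP(\mathcal E)\ge1-1/m$ and cells $C^{(1)},C^{(2)}$ such that, on $\mathcal E$,*

*(i) given $\mathcal F$ and $\xi$, the two cells are independent, each with the law of $C$ given $\xi$;*

*(ii) $V_t=G_{C^{(t)}}(R)+o_p(1)$ for $t=1,2$.*

**Proof** Steps 1 to 4 concern one tree. By (3), Lemma 4 may be assumed to apply.

*Step 1: Regular blocks.* Call a block *regular* if it contains an in-bag guide with each home and meets the following further conditions.

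In case (a), each set $\{C_i=c\}$ in the block must have weight in $(s,2s)$. Also, for $i'\ne i$ and $1<c<N$, the set $\{C_{i'}\le c\le C_i\}$ must be strictly heavier than $\{C_i=c\}$.

In cases (b) and (c), each set $\{\tau=c\}$ in the block must have weight in $(s,2s)$. Call a variable $j$ of class $c$ *clean* for the block if $B_j=0$ for all its in-bag observations with $\tau>c$. Each class must have at least $p\theta/(4N)$ clean variables, where $\theta=m^{-2Ns}$.

A given block is regular with probability tending to one. Indeed, the weight of a set of probability $a$ has mean $na$ and variance at most $2na$, and $n/(HN)\sim3s/2$. In case (a), resets ensure that

$$P(C_{i'}\le c\le C_i)=N^{-1}+P(C_i<c<C_{i'})>N^{-1}.$$

Chebyshev's inequality thus gives all conditions on weights and guides. Given types, labels and multiplicities satisfying these conditions, variables are clean independently, each with probability at least $\theta$ by (4). As $p\theta\ge\mathit{mtry}\,\theta\to\infty$, the last condition follows too.

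By the Cauchy–Schwarz inequality, the irregular blocks have total weight $o_p(n)$.

Call a candidate set *complete* for a regular block if it contains a copy of each of the $M$ variables in case (a), or a clean variable of each class in the other cases. A fresh candidate set is incomplete with probability at most $Me^{-\mathit{mtry}/(2M)}$ or $Ne^{-\mathit{mtry}\,\theta/(4N)}$, respectively. Both bounds tend to zero.

*Step 2: The tree removes blocks from the left.* Condition on the label $g$ of the new observation. It suffices to treat $3\le g\le(1-\eta)H$ for each fixed $\eta>0$. With probability tending to one, blocks $g-2,\dots,g+1$ are regular and the blocks after $g$ have weight at least $\eta n/2$.

Follow the right children from the root. Every variable orders the blocks by their labels. So each node on this path consists of part of one block $h$ and all later blocks. Suppose $h\le g$, and let $h'$ be the first regular block after $h$. The top is a guide in a block no later than $h'$.

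Every variable offers the cut just after $h'$. It is admissible, and its left child contains the top and has weight $o_p(n)$, uniformly in $h$. A right child containing the top would contain all blocks after $h'$, of weight at least $\eta n/2-o_p(n)$. By Lemma 4, the top goes left, and no in-bag observation beyond block $h'$ is removed.

In particular, block $g-1$ is still intact just after the first split that removes an in-bag observation of block $g-2$. The next $4N$ candidate sets on the path are fresh. With probability tending to one, they are all complete for blocks $g-1$ and $g$. Assume this. Each split removes weight at least $s$, so at most $2N$ of these splits precede the first one that touches block $g-1$.

*Step 3: Each of the blocks $h=g-1,g$ is removed in exactly $N$ splits.* Consider the first split that touches block $h$. Its left child contains everything remaining from earlier blocks. The top is among those observations or is a guide of block $h$ with home 1.

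In case (a), the left child also contains the set $\{C_i=1\}$ of block $h$, where $i$ corresponds to the variable used. For each $i$, the cut that removes nothing further is admissible and sends the top left. By Lemma 4, such a cut is chosen, with an $i$ that minimises the weight of $\{C_i=1\}$.

Suppose now that $\{C_i<c\}$ has been removed, where $1<c<N$. The top is a guide with home $c$. A left child that contains it and is defined by $C_{i'}$ contains $\{C_{i'}\le c\le C_i\}$. By regularity, the lightest choice is $\{C_i=c\}$, and it requires $i'=i$. For $c=N$, the lightest choice is the rest of the block. Thus the index chosen first is kept throughout the block.

In cases (b) and (c), the first left child contains the set $\{\tau=1\}$ of block $h$, because these observations take the smallest value of the block in every variable. It contains no other in-bag observation of the block only if the variable is clean and of class 1. Such a variable is available, so one is chosen.

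Suppose now that exactly the in-bag observations with $\tau<c$ have been removed, where $1<c<N$. The top is a guide with home $c$. A left child containing it includes:

- the whole rest of the block, if the variable has class below $c$;
- all observations with homes $c$ and $c+1$, if the class is above $c$;
- all observations with home $c$, if the class is $c$.

In the last case, further in-bag observations can be avoided exactly when the variable is clean. So a clean variable $j_c$ of class $c$ is chosen, and the in-bag part of the left child is $\{\tau=c\}$. The last split removes the rest of the block.

*Step 4: The leaves.* The $N$ left children made from block $g$ have weight below $2s$ and are leaves. The in-bag guides determine how the thresholds act on all other observations.

Before block $g$ is touched, its guides with home 1 go right, and they take the smallest possible values in the block. So the whole block goes right. The last split of block $h\in\{g-1,g\}$ sends its guides with home $N$ left, and they take the largest possible values in the block. It sends the guides of block $h+1$ with home 1 right. So it separates these blocks exactly. At each other split within block $g$, guides occupy consecutive integers on the two sides.

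In case (a), the leaves are therefore exactly the sets $\{C_i=c\}$ of block $g$. There are finitely many pairs $(i,c)$, so the law of large numbers applies to all of them at once.

In cases (b) and (c), an observation of block $g$ falls in leaf $c$ if $c<N$ is the first index with $B_{j_c}=1$, and in leaf $N$ if there is no such index. For an in-bag observation this is its home. The variables $j_c$ are chosen independently of the out-of-bag observations and of the type and predictors of the new observation, given its label. By (4), the leaf index of each of these has the conditional law of $C$. The out-of-bag fraction of the block tends to $1/e$.

In every case, the empirical distribution function of the scores in leaf $c$ converges in probability to $G_c$ of (5). For in-bag weights this uses the variance bound of Step 1. The convergence is uniform because $G_c$ is continuous. Taking $C^{(t)}$ to be the leaf index of the new observation in tree $t$ gives (ii).

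*Step 5: Two trees.* In case (a), statement (i) holds whenever the trees choose different indices $i$ in block $g$. Apply the central limit theorem to the counts of the sets $\{C_i=1\}$, and then conditionally to the two bootstrap samples. After centring and division by $\sqrt{n/H}$, the two vectors of weights converge jointly to $(Z+Z',Z+Z'')$. Here $Z,Z',Z''$ are independent centred Gaussian vectors with covariances $P(C_i=1,C_{i'}=1)$.

This covariance matrix is a positive multiple of the identity plus a nonnegative constant matrix, and a common shift does not affect a minimiser. The probability that the indices agree thus tends to

$$P\{\arg\min_{i\le M}(\gamma_i+\gamma_i')=\arg\min_{i\le M}(\gamma_i+\gamma_i'')\},$$

where all the $\gamma$'s are independent standard normal. As $M\to\infty$, each minimum is $-(2+o_p(1))\sqrt{\log M}$. Agreement would force

$$\min_i(2\gamma_i+\gamma_i'+\gamma_i'')=-(4+o_p(1))\sqrt{\log M},$$

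whereas this minimum is $-(\sqrt{12}+o_p(1))\sqrt{\log M}$. The probability therefore tends to zero, an instance of the asymptotic independence of Gaussian extremes (Sibuya, 1960). Choose $M$ to make it at most $1/m$.

In cases (b) and (c), let $a_c=P(\tau>c,B_j=1)$ for a variable $j$ of class $c<N$. This number does not depend on $n$. If $a_c=0$, then $B_j$ is a function of $\xi$. So (i) holds whenever the trees use different variables $j_c$ for all $c$ with $a_c>0$.

Condition on both vectors of multiplicities, all labels, the first tree and its in-bag observations. The number of observations in block $g$ that are in-bag only for the second tree tends to infinity in probability. Each of them independently, with probability $a_c$, prevents the first tree's variable $j_c$ from being clean for the second tree. The variables therefore differ with probability tending to one.

Take $\mathcal E$ to be the event that both trees behave as in Steps 2 and 3 and make different choices in the sense just described. ■

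## 5. Prediction Intervals

**Corollary 6** *Let Assumptions 1 and 2 hold, and let $A$ be a continuous pooling rule. For every $\alpha\in(0,1)$, $\liminf_n\mathcal M_n(A,\alpha)$ is at least*

$$\beta_A(\alpha)\ \text{ in case (a)},\qquad\min\{1,e\beta_A(\alpha)\}\ \text{ in case (b)},\qquad1\ \text{ in case (c)}.$$

*At continuity points of the nondecreasing function $\beta_A$, these values are the limits. Moreover:*

*(i) $\beta_A(\alpha)>\alpha$ for every $A$ and $\alpha$.*

*(ii) If $A$ maps the uniform law on each interval to its midpoint, then $\beta_A(\alpha)\ge\min(1,2\alpha)$.*

*(iii) For the mean, $\beta_A(\alpha)=\min(1,2\alpha)$.*

Thus Meinshausen's average has the best limiting worst case among the rules in (ii), which include all symmetrically trimmed means.

**Proof** First,

$$\sup\{P(\mu\in D_\alpha):E\mu\le e\,\mathcal U\}=\min\{1,e\beta_A(\alpha)\}. \tag{6}$$

If $E\mu\le e\,\mathcal U$, the random measure equal to $\mu$ with probability $1/e$, and to $(e\,\mathcal U-E\mu)/(e-1)$ otherwise, has mean $\mathcal U$. This proves one inequality. Conversely, let $E\mu=\mathcal U$ and $b=P(\mu\in D_\alpha)>0$. Reweight the law of $\mu$ by $\min(e,1/b)$ on $D_\alpha$, and by the normalising constant, which is at most one, elsewhere. The new mean is at most $e\,\mathcal U$, and $D_\alpha$ has probability $\min(1,eb)$.

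As $D_\alpha$ is open, the lower bounds follow from (2), (6) and Theorem 1, with $\mu=\delta_0$ in case (c). For the upper bounds, take nearly worst distributions and, by compactness, a subsequence along which $\hat\mu_n$ converges in distribution. Lemma 2 constrains the mean of the limit. The closure of the set of profiles in (2) lies in $D_{\alpha'}$ for every $\alpha'>\alpha$. Let $\alpha'\downarrow\alpha$.

For (i), let $\kappa$ be uniform on $[\alpha/2,1-\alpha/2]$. By uniform continuity, for small $\eta>0$,

$$A((1-\eta)\delta_u+\eta\kappa)<\alpha/2\qquad\text{for all }u\le\alpha/4.$$

Let $\mu=(1-\eta)\delta_u+\eta\kappa$ with density $1/(1-\eta)$ over $u\in[0,\alpha/4]$. Let $\mu=\delta_u$ with density one over $u\in(\alpha/4,\alpha/2)\cup(1-\alpha/2,1]$. With the remaining probability, which is positive for small $\eta$, let $\mu=\kappa$. Then $E\mu=\mathcal U$ and $P(\mu\in D_\alpha)\ge\alpha+\eta\alpha/4$.

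For (ii), take $0<b<\min(\alpha,1/2)$. Let $\mu_b$ be the uniform law on $[0,b]$, $[b,1-b]$ or $[1-b,1]$, with probabilities $b$, $1-2b$ and $b$. Then $E\mu_b=\mathcal U$ and $P(\mu_b\in D_\alpha)\ge2b$.

The upper bound in (iii) is the inequality of Rüschendorf (1982) and Meng (1994). If the mean of $\mu$ is below $\alpha/2$, then $(2/\alpha)\int(\alpha-v)_+\,d\mu(v)\ge1$. The left side has expectation $\alpha$. The other tail is symmetric. ■

For a single tree, Lemma 2 gives limiting miscoverage $\alpha$ in case (a), and at most $\min(1,e\alpha)$ in case (b). The latter value is attained by applying Theorem 1 to a nonrandom $\mu$ with density at most $e$ that puts this mass outside $[\alpha/2,1-\alpha/2]$.

**Averaging Quantiles** Another option is to average the quantiles of the trees. This is done, with other scores or split criteria, by Cabezas et al. (2024) and by Duchemin and Obozinski (2025).

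**Corollary 7** *Under Assumptions 1 and 2, there is a sequence of distributions for which, for every $\alpha\in(0,1)$, the interval obtained by averaging the endpoints of the trees' intervals has coverage tending to zero.*

**Proof** Use the construction of Theorem 1 with $\mu\equiv\mathcal U$. With probability tending to one, some tree has $V_t<\alpha/2$. Its lower endpoint is a training response larger than $Y$, and by (3) it exceeds $kY$. All endpoints are positive, so the average lower endpoint exceeds $Y$. ■

**A Single Predictor** For a narrower range of leaf sizes, the factor of two needs neither many predictors nor discrete ones. The bootstrap alone makes the trees disagree enough.

**Proposition 8** *Let $p=\mathit{mtry}=1$, $k\to\infty$, $s/\log n\to\infty$ and $s=o(\sqrt n)$. The worst-case miscoverage of a quantile regression forest tends to $\min(1,2\alpha)$, even if $X$ is required to be uniform on $[0,1]$.*

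**Proof** The upper bound in Corollary 6 used only Lemma 2, and it applies here. It suffices to attain the profile $\mu_b$ from that proof.

Let $\varepsilon$ be independent of $X$ and take the values $-1,0,1$ with probabilities $b,1-2b,b$. Put $Y=\exp\{\lambda_n(\varepsilon-X)\}$, with $\lambda_n$ chosen as in (3). Consider the weight of an interval and its numbers of observations, in-bag or overall, with each value of $\varepsilon$. As $s/\log n\to\infty$, Chernoff bounds and a union bound over a grid show that all of these are within $o_p(s)$ of their means, uniformly over intervals of length at most $10s/n$.

Sort the observations by $X$ and divide them into *runs*, ending each run as soon as its weight reaches $s$. With probability tending to one, each completed run has weight $s+o(s)$, has length $(s+o(s))/n$, and contains an in-bag observation with $\varepsilon=1$. In a node that begins with a run, the top then lies in that run, and every admissible left child contains the run. By Lemma 4, the runs are cut off in order as leaves, at least until weight below $3s$ remains.

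Let $r$ be the number of observations to the left of the new point. Let $a_t$ be $r$ minus the last index at most $r$ at which a run of tree $t$ ends. Given the data and the new point, the $a_t$ are independent and identically distributed, with a law depending only on $r$. It is shown below that $a_t/s\to\mathcal U$ in distribution whenever $r/n$ stays in a compact subset of $(0,1)$.

In particular, the new point falls in the gap between the end of a run and the next in-bag observation with vanishing probability. Counting within its leaf gives

$$V_t=P(\varepsilon'<\varepsilon\,|\,\varepsilon)+P(\varepsilon'=\varepsilon\,|\,\varepsilon)(1-a_t/s)+o_p(1),$$

where $\varepsilon'$ is an independent copy of $\varepsilon$. The conditional law of large numbers then yields $\hat\mu_n\to\mu_b$.

To prove the claim about $a_t$, fix a positive integer $d$ and put $h=ds^2=o(n)$. Given the first $r-h$ multiplicities, with sum $S$, the next $h$ multiplicities allocate a binomial number of draws uniformly. The total variation distance of this number from a Poisson variable with mean $h$ is at most

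$$\frac{h+\sqrt h\,|S-(r-h)|}{n-r+h}=o_p(1).$$

The multiplicities after index $r-h$ may thus be replaced by independent Poisson variables with mean one.

Let $\sigma_0<\sigma_1<\cdots$ be the ends of runs after $r-h$. Then $\sigma_0=r-h+O_p(s)$. The increments are independent of $\sigma_0$ and of each other. Each is distributed as $\lceil\Gamma_s\rceil$, where $\Gamma_s$ is gamma with shape $s$ and scale one, so their mean $\bar s$ lies in $[s,s+1]$.

For $J=ds$, the variable $(\sigma_J-\sigma_0-J\bar s)/s$ converges to a centred normal with variance $d$, and $(r-\sigma_0-J\bar s)/s$ is tight. Also $\sigma_{J+i}=\sigma_J+is+o_p(s)$ for each fixed integer $i$. Every subsequential limit of $a_t/s$ is therefore the fractional part of $\zeta+\sqrt d\,\gamma$, with $\gamma$ standard normal and independent of $\zeta$. As $d\to\infty$, this law tends to $\mathcal U$ uniformly over the law of $\zeta$. Since $a_t$ does not depend on $d$, the claim follows. ■

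Adding sufficiently small Gaussian noise to $Y$ preserves the order of the responses and (3) with probability tending to one. The example then satisfies Meinshausen's distributional Assumptions 1, 4 and 5, with a Lipschitz constant that depends on $n$.

## 6. Conclusions

With growing leaves, many trees and growing *mtry*, greedy tree construction places no restriction on the limiting rank profile in the regimes studied, apart from a constraint on its mean. No continuous pooling rule therefore has nominal coverage uniformly over distributions. For quantile regression forests, the worst-case miscoverage tends to $\min(1,2\alpha)$ when $\log(\mathit{mtry})/s\to0$, and to $\min(1,2e\alpha)$ when this ratio diverges. In the latter regime, any guarantee is due to the out-of-bag observations that Meinshausen's weights include.

The results have limits. The bad distributions change with $n$ and have extremely skewed responses, so they neither contradict consistency for a fixed model nor describe typical data. Fixed leaf sizes and the range $\log(\mathit{mtry})\asymp s$ are not settled, and bounded *mtry* is treated only in Proposition 8. The proofs also use a minimal size for the children of a split, and do not cover implementations that restrict only the size of the parent.
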